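# Optimal control of obstacle problems: a generic criterion for the existence of $L^2$ Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergounioux and Mignot proved that, for finite dimensional obstacle control problems, the Lagrange system is equivalent to the optimality system of Mignot and Puel. They gave one counter-example in infinite dimension and suggested that multipliers usually fail to exist there. We prove a precise form of this statement for the Laplacian with zero obstacle and full $L^2$ observation, in every space dimension. Let the control act on the whole domain and let the load be any $L^2$ function. For all targets outside a meagre subset of $L^2$, the Lagrange system with $L^2$ multipliers can be satisfied only by the optimum of the problem without obstacle. For smooth loads and generic smooth targets, in the sense of category or of probability, the only other possibility is the zero state. In both cases, existence of multipliers becomes equivalent to an explicit condition on the data. The results extend to localized controls, under assumptions on the control region and on the load outside it.

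**AMS Subject Classification.** 49J40, 49K20, 35R35.

**Keywords.** Obstacle problem, optimal control, Lagrange multiplier, generic property, free boundary.

## 1. Introduction

The state of an obstacle control problem is described by an equation, two sign constraints and a complementarity condition. We ask for which data each of these constraints has a Lagrange multiplier. The relevant earlier work is the following.

- **Finite dimension.** Bergounioux and Mignot [4, Th. 2.4] proved that the Lagrange system is equivalent to the system of Mignot and Puel [12, 13], now called strong stationarity; see also Flegel and Kanzow [7]. For $M$-matrices and loads that are nonnegative outside the control region, they proved that a modified Lagrange system is always solvable [4, Th. 2.5].
- **A counter-example.** The same paper gives a problem on an interval, with zero optimal state, for which the equivalence fails. Its conclusion suggests that non-existence is the usual situation in infinite dimension. Its existence criterion [4, Prop. 3.3] involves the unknown optimum.
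- **Other optimality systems.** Later work has mostly studied strong stationarity and weaker systems; see Wachsmuth [16, 17] and Harder and Wachsmuth [8].
- **Sufficient conditions.** Sign conditions close to those of the Lagrange system serve as hypotheses for local or global optimality in Kunisch and Wachsmuth [11], Ahmad Ali, Deckelnick and Hinze [1], and Christof and Wachsmuth [6].
- **State constraints.** For state constrained problems with a regular active set, Bergounioux and Kunisch [3] identified the singular part of the multiplier as a measure on the boundary of that set.

To our knowledge, the question raised in the conclusion of [4] has remained open. We answer it by determining, for generic targets, exactly when the Lagrange system is solvable. The results concern all its solutions, optimal or not. They assume neither strict complementarity nor any regularity of the free boundary, and they also cover the continuous version of the modified system of [4, Th. 2.5].

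Section 2 treats targets in $L^2$ and Section 3 treats smooth targets. The two cases need different arguments, which are given in Section 4.

## 2. Square integrable targets

### 2.1. Problem statement

Let $\Omega\subset\mathbb R^k$, $k\ge1$, be a bounded connected open set with smooth boundary, and let $\omega\subset\Omega$ be open and nonempty. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$. Functions defined on subsets of $\Omega$ are extended by zero. Relations between measurable functions or sets hold almost everywhere.

Fix a load $f\in L^2(\Omega)$ and $N>0$. A control $u\in L^2(\omega)$ determines the state $y\in H^2(\Omega)\cap H^1_0(\Omega)$ and the reaction $\xi\in L^2(\Omega)$ by (see [10])
$$-\Delta y=f+u+\xi,\qquad y\ge0,\quad \xi\ge0,\quad (y,\xi)=0. \tag{2.1}$$
Given a target $z\in L^2(\Omega)$, one minimizes
$$J(y,u)=\tfrac12\|y-z\|^2+\tfrac N2\|u\|^2 .$$

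Fix a measurable set $\Theta$ such that
$$\omega\subset\Theta\subset\Omega,\qquad f\ge0\ \text{ on }\Omega\setminus\Theta. \tag{2.2}$$
The **Lagrange system** $(\mathcal L)$ consists of (2.1) and the following conditions on $p\in H_0^1(\Omega)$, $p_2\in\mathbb R$ and $p_3,p_4\in L^2(\Theta)$:
$$p_3\ge0,\quad (p_3,y)=0,\qquad p_4\ge0,\quad (p_4,\xi)=0, \tag{2.3a}$$
$$-\Delta p+p_2\xi+p_3=y-z,\qquad Nu=-p\,1_\omega,\qquad p_4=(p-p_2y)1_\Theta. \tag{2.3b}$$
For $\Theta=\Omega$ this is system (3.6) of [4], with $p=p_1$. For $\Theta=\omega$ it is the continuous version of the system in [4, Th. 2.5], and (2.2) is the sign assumption of that theorem. The **contact set** of a solution is
$$E=\{x\in\Theta:\ y(x)=0\}.$$

Without the obstacle, the control problem is strictly convex. Its optimal state and adjoint state form the unique solution in $H^1_0(\Omega)^2$ of the linear system
$$-\Delta y^\circ=f-N^{-1}p^\circ1_\omega,\qquad -\Delta p^\circ=y^\circ-z. \tag{2.4}$$
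We shall use the following condition on the data:

**(C1)** $y^\circ\ge0$ in $\Omega$, and $p^\circ+cy^\circ\ge0$ in $\Theta$ for some $c\in\mathbb R$.

### 2.2. Main results

#### 2.2.1. The generic criterion

**Theorem 2.1.** *For every $f\in L^2(\Omega)$ and every $\Theta$ satisfying (2.2), the following holds for all $z$ outside a meagre subset of $L^2(\Omega)$.*

i) *Every solution of $(\mathcal L)$ satisfies $\xi=0$ in $\Omega$ and $y>0$ a.e. in $\omega$.*

ii) *Assume that $f\ne0$ a.e. on $\Theta\setminus\omega$. Then $(\mathcal L)$ has a solution if and only if (C1) holds, and in that case $(y,p)=(y^\circ,p^\circ)$.*

The assumption in ii) is void if $\omega=\Omega$, and also for the modified system $\Theta=\omega$.

#### 2.2.2. Comparison with the system of Mignot and Puel

Let
$$S_y=\{\varphi\in H_0^1(\Omega):\ \varphi\ge0\text{ quasi everywhere on }\{y=0\},\ (\varphi,\xi)=0\}.$$
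The system $(\mathcal{OS})_1$ consists of (2.1) and
$$Nu=-p1_\omega,\qquad p\in S_y,\qquad (\nabla p,\nabla\varphi)\le(y-z,\varphi)\quad\forall\varphi\in S_y .$$
If $\omega=\Omega$, an optimal control exists and satisfies it [13].

The targets for which $y^\circ\ge0$ fails form an open subset $\mathcal O$ of $L^2(\Omega)$. This set is nonempty, because $z\mapsto y^\circ$ is affine and not constant, while the positive cone contains no line. Theorem 2.1 therefore gives:

**Corollary 2.2.** *Let $\Theta=\omega$, with $f\ge0$ outside $\omega$. For all $z\in\mathcal O$ outside a meagre set, $(\mathcal L)$ has no solution. If $\omega=\Omega$, the system $(\mathcal{OS})_1$ has a solution for each of these targets.*

Thus the continuous analogues of both finite dimensional theorems of [4] fail generically as soon as the unconstrained optimum violates the obstacle.

#### 2.2.3. Multipliers that are measures

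The conclusion $\xi=0$ remains true for an arbitrary control operator, even if $p_3$ is allowed to be a measure.

**Theorem 2.3.** *Let $f\in L^2(\Omega)$, let $\mathcal U$ be a Hilbert space and let $B:\mathcal U\to L^2(\Omega)$ be bounded and linear. For all $z$ outside a meagre subset of $L^2(\Omega)$, the following holds. If $(y,\xi)$ solves (2.1) with $Bu$ in place of $u$, and if $p\in H^1_0(\Omega)$ and $p_2\in\mathbb R$ satisfy*
$$Nu=-B^*p,\qquad p\,\xi=0\ \text{ a.e.},\qquad -\Delta p+p_2\xi\le y-z\ \text{ in }\mathcal D'(\Omega),$$
*then $\xi=0$.*

In the opposite direction, such multipliers restore the equivalence for a special class of data. We use this in Section 3.3. The case $c=0$ below is the convex situation studied in [9, 12].

**Proposition 2.4.** *Let $\Theta=\Omega$ and $z\le cf$ for some $c\ge0$. Then $(y,u,p)$ solves $(\mathcal{OS})_1$ if and only if it extends to a solution of $(\mathcal L)$ with $p_3\in H^{-1}(\Omega)$ instead of $L^2(\Omega)$. One may take $p_2=-c$.*

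## 3. Smooth targets

### 3.1. Problem statement

A meagre subset of $L^2(\Omega)$ may contain all smooth functions, so smooth targets need a separate study. We assume:

**(H)** $\omega$ has finitely many connected components, $f\in L^2(\Omega)$ is $C^\infty$ in $\omega$, and there is $\delta>0$ such that $f\notin(-\delta,0]$ a.e. on $\Theta\setminus\omega$.

For $\omega=\Omega$ this only says that $f$ is smooth in $\Omega$. Its sign and its zero set are arbitrary.

Let $z_0\in C^\infty(\overline\Omega)$. Let $(e_j)_{j\ge1}\subset C^\infty(\overline\Omega)$ be linearly independent with dense span in $L^2(\Omega)$. Assume that $e_1$ is constant and that $\sum_j\|e_j\|_{C^m}<\infty$ for every $m$. Suitably scaled monomials are an example. We consider the targets
$$z_t=z_0+\sum_j t_je_j,\qquad t\in T=[-1,1]^{\mathbb N},$$
where the compact space $T$ carries the product of the uniform probabilities.

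A second condition on the data now appears:

**(C2)** $\Theta=\Omega$, $f\le0$ outside $\omega$, $f^+\in H^2(\Omega)\cap H^1_0(\Omega)$, and $z\le N\Delta f^++cf^-$ for some $c\in\mathbb R$.

Here $f^\pm=\max(\pm f,0)$.

### 3.2. Main result

Let $\mathcal N$ be the set of $z\in L^2(\Omega)$ for which $(\mathcal L)$ has a solution with $0<|E|<|\Omega|$.

**Theorem 3.1.** *Assume (2.2) and (H).*

i) *For every $z_0$ and $(e_j)$ as above, $z_t\notin\mathcal N$ for almost every $t$.*

ii) *The set $\mathcal N\cap X$ is meagre in $X$ for $X=C^m(\overline\Omega)$, $0\le m\le\infty$, and for $X=H^s(\Omega)$, $s\ge0$.*

iii) *For $z\notin\mathcal N$, the system $(\mathcal L)$ has a solution if and only if (C1) or (C2) holds. Every solution has $(y,p)=(y^\circ,p^\circ)$ or $(y,p)=(0,Nf^+)$.*

### 3.3. Examples

**Example 1.** In the counter-example of [4], $\omega=\Omega=(0,1)$, $f=-x$, $z=\varepsilon>0$, and the optimal state is zero. Condition (C2) reads $\varepsilon\le cx$ and fails because $f$ degenerates at the boundary. The obstruction in Theorem 3.1 i) is different: it comes from the free boundary and needs no such degeneracy.

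**Example 2.** Let $\omega=\Omega$. Take $f\in C^\infty(\overline\Omega)$ positive somewhere on $\partial\Omega$, with $(f,\varphi_1)<0$, where $\varphi_1>0$ is the first Dirichlet eigenfunction. Consider the open set of smooth targets with $z<0$ on $\overline\Omega$.

Condition (C2) fails because $f^+\notin H^1_0(\Omega)$. If $y^\circ\ge0$, then $p^\circ\ge0$, hence $-\Delta y^\circ\le f$, and testing with $\varphi_1$ gives a contradiction. So (C1) fails too.

Consequently $(\mathcal L)$ has no solution for generic targets in this set. Yet Proposition 2.4 provides multipliers with $p_3\in H^{-1}(\Omega)$ for all of them. Theorem 3.1 therefore does not extend to multipliers that are measures.

## 4. Proofs

### 4.1. Preliminaries

We repeatedly use Stampacchia's lemma: the derivatives of order at most $m$ of an $H^m_{\rm loc}$ function vanish a.e. on its zero set. In particular $\xi=-(f+u)1_{\{y=0\}}$.

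Two solutions of (2.1), with arbitrary $u,u'\in L^2(\Omega)$, satisfy the classical estimates
$$\|\nabla(y'-y)\|\le C\|u'-u\|,\qquad \|\xi'-\xi\|_{L^1}\le\|u'-u\|_{L^1}. \tag{4.1}$$
For the second one (compare [6, Th. 2.3]), test the difference of the equations with approximations of $\operatorname{sign}(y'-y)$. This gives the inequality with both integrals taken over $\{y'\ne y\}$. On $\{y'=y\}$ one has $\xi'-\xi=u-u'$.

In a solution of $(\mathcal L)$, we have $p\in H^2(\Omega)$, and $\xi=0$ outside $\Theta$ by (2.2). For $s\ge0$ we may replace $(p_2,p_3,p_4)$ by $(p_2-s,\ p_3+s\xi,\ p_4+sy1_\Theta)$. So we may take $p_2=-n$ for any large positive integer $n$. We then speak of a solution **of level $n$**.

**Lemma 4.1.** *A solution of $(\mathcal L)$ satisfies $p\xi=0$ and $\xi=f^-1_E$. Moreover $f\le0$ on $E\setminus\omega$, and $p=Nf^+$ on $E\cap(\omega\cup\{f\ne0\})$.*

*Proof.* On $E$ we have $p=p_4\ge0$ and $p\xi=0$. On $E\cap\omega$ the state equation reads $p/N-\xi=f$, and on $E\setminus\omega$ it reads $\xi=-f$. The assertions follow. □

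For $\omega=\Omega$, the corresponding formula for the control is in [6, Th. 4.3].

**Lemma 4.2.** *Let $z_j\rightharpoonup z$ in $L^2(\Omega)$, and consider solutions of level $n$ with targets $z_j$, whose adjoint states $p^j$ satisfy $\|\Delta p^j\|\le n$. Along a subsequence, they converge to a solution of level $n$ with target $z$, in the sense that*
$$p^j\rightharpoonup p\text{ in }H^2,\qquad y_j\to y\text{ in }H^1,\qquad \xi_j\to\xi\text{ in }L^1,\qquad |E_j\setminus E|\to0 .$$

*Proof.* Extract a weak $H^2$ limit of $p^j$. The controls converge in $L^2$, and (4.1) applies. In (2.3), the states and the multipliers $p_4$ converge strongly in $L^2$, while the reactions and the multipliers $p_3$ converge weakly. So (2.3) passes to the limit. Finally, $y_j=0<y$ on $E_j\setminus E$, and $y_j\to y$ in measure. □

The derivative of the spherical mean of a function $W\in H^2(B_R)$ is $|\partial B_r|^{-1}\int_{B_r}\Delta W$. This gives the following principle.

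**(M)** Suppose that the means of $W$ over $B_r$ tend to $0$ as $r\to0$. If $\int_{B_r}\Delta W\le0$ for all $0<r<R$, then $\int_{B_r}W\le0$ for all such $r$. The same holds with strict inequalities.

Mean value arguments of the next kind are familiar from the biharmonic obstacle problem [5].

**Lemma 4.3.** *Let $U$ be a bounded connected open set and $V\in H^4_{\rm loc}(U)$. If $V\ge0$, $\Delta^2V\le0$ and $|\{V=0\}|>0$, then $V=0$.*

*Proof.* Almost every point $x$ of $\{V=0\}$ is a Lebesgue point, with value $0$, of both $V$ and $\Delta V$. At any such point, apply (M) first to $\Delta V$ and then to $V$. Since $V\geq0$, it vanishes in $B(x,\operatorname{dist}(x,\partial U))$. Hence the largest open set where $V$ vanishes is nonempty and closed in $U$. □

### 4.2. Square integrable targets

We use oscillating perturbations of the target. Let $\lambda>0$ and $0<\theta\le1/4$. Let $\Sigma$ be the union of the closed balls of volume $\theta$ centred at the points of $\mathbb Z^k+(\frac12,\dots,\frac12)$, with $\theta$ so small that their radius is less than $1/2$. Set
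$$\Lambda=\lambda(1_\Sigma-\theta),\qquad h_j(x)=\Lambda(jx).$$
Then $\Lambda\ge3\lambda/4$ on $\Sigma$ and $\Lambda<0$ elsewhere. Moreover,
$$h_j\overset{*}{\rightharpoonup}0\ \text{ in }L^\infty(\Omega),\qquad \|h_j\|^2\to\lambda^2\theta(1-\theta)|\Omega|. \tag{4.2}$$
However large $\lambda$ is, we can thus choose $\theta$ so that $h_j$ is small in $L^2$ for large $j$.

#### 4.2.1. Proof of Theorem 2.3

We use a theorem of Ambrosio, Ponce and Rodiac [2, Th. 1.1]: if $p\in L^1_{\rm loc}$ and $\Delta p$ is a locally finite measure, then the absolutely continuous part of $\Delta p$ vanishes a.e. on $\{p=0\}$. (For $p\in H^2$, which is all that Theorem 2.1 needs, Stampacchia's lemma suffices.)

Under the hypotheses, $y-z+\Delta p-p_2\xi$ is a nonnegative measure, and $y=p=0$ on $\{\xi>0\}$. Hence $z\le-p_2\xi$ on $\{\xi>0\}$.

Let $\Xi_n$ be the set of reactions with $\|\xi\|_{L^1}\ge1/n$ produced by controls $-B^*p/N$ with $p\in H_0^1(\Omega)$ and $\|\nabla p\|\le n$. By Rellich's theorem and (4.1), it is compact in $L^1$. It is also bounded in $L^2$, say by $R$. Every target for which the theorem fails belongs to one of the sets
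$$\mathcal Z_n=\{z\in L^2(\Omega):\ \xi\,(z-n\xi)^+=0\text{ for some }\xi\in\Xi_n\}.$$
These sets are closed, as one sees by extracting subsequences that converge a.e.

Suppose that $z$ is interior to $\mathcal Z_n$. Choose $\lambda>2n(nR^2+R\|z\|)$, and then $\theta$ so that $z+h_j\in\mathcal Z_n$ for large $j$. Along a subsequence, the associated $\xi_j$ converge a.e. to some $\xi\in\Xi_n$. The functions
$$G_j=\min\{1,\ \xi_j(z+\lambda/2-n\xi_j)^+\}$$
vanish where $jx\in\Sigma$, and converge in $L^1$ to the corresponding function $G$ built from $\xi$. By (4.2),
$$0=\int_\Omega G_j(x)1_\Sigma(jx)\,dx\longrightarrow\theta\int_\Omega G .$$
So $n\xi-z\ge\lambda/2$ on $\{\xi>0\}$, and
$$\frac{\lambda}{2n}\le(n\xi-z,\xi)\le nR^2+R\|z\| .$$
This contradicts the choice of $\lambda$. Each $\mathcal Z_n$ is therefore nowhere dense. □

#### 4.2.2. Proof of Theorem 2.1

Apply Theorem 2.3 with $B$ the extension by zero from $L^2(\omega)$. By Lemma 4.1, outside a meagre set of targets every solution has $\xi=0$.

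Let $\mathcal Y_n$ be the set of targets admitting a solution of level $n$ with
$$\xi=0,\qquad\|\Delta p\|\le n,\qquad |E\cap\omega|\ge1/n. \tag{4.3}$$
It is closed by Lemma 4.2. To prove i), it suffices to show that it has no interior point. Suppose that $z$ is one.

*Step 1: comparison of two solutions.* Solutions satisfying (4.3) with target $z$ have $p_3=\Delta p+y-z$ uniformly bounded in $L^2$. Choose $\lambda$ so that $|\{p_3>\lambda/4\}|\le1/(4n)$ for all of them. Then choose $\theta$ so that $z+h_j\in\mathcal Y_n$ for large $j$.

By Lemma 4.2, along a subsequence the corresponding solutions converge to a solution with target $z$ satisfying (4.3). Put $v_j=y_j-y$. In $\omega$ we have
$$N\Delta v_j=p^j-p,\qquad N\Delta^2v_j=h_j-v_j+p_3^j-p_3. \tag{4.4}$$

Take open sets $\omega'\Subset\omega''\Subset\omega$ with $|\omega\setminus\omega'|\le1/(4n)$. By interior regularity, there is $M$ such that
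$$|\Omega|+\|\nabla^4v_j\|^2_{L^2(\omega'')}\le M\quad\text{for all }j.$$
Set $A=E\cap\omega'\cap\{p_3\le\lambda/4\}$. Since $|E_j\setminus E|\to0$, we have $|A\cap E_j|\ge1/(3n)$ for large $j$.

On $A$ we have $v_j=y_j\ge0$. On $A\cap E_j$, Stampacchia's lemma and (4.4) give $h_j\le p_3\le\lambda/4$. On $A\setminus E_j$ we have $p_3^j=0$. Therefore, a.e. on $A$,
$$N\Delta^2v_j=(h_j-p_3-v_j)1_{\{v_j>0\}},\qquad v_j(x)>0\ \text{ if }jx\in\Sigma. \tag{4.5}$$

*Step 2: choice of a small cube.* Fix an integer $L\ge18nM$. Consider the cubes $Q$ of the grid $(L/j)\mathbb Z^k$ that meet $\omega'$. For large $j$ they lie in $\omega''$. Define
$$a_Q=\frac{|Q\cap A\cap E_j|}{|Q|},\qquad b_Q=\frac{|Q\setminus A|}{|Q|},\qquad d_Q=1+\frac1{|Q|}\int_Q|\nabla^4v_j|^2 .$$
Then
$$\sum|Q|a_Q\ge\frac1{3n},\qquad \sum|Q|d_Q\le M,\qquad \sum|Q|a_Qb_Q\le\sum|Q|b_Q(1-b_Q)\to0 .$$
Indeed, the last sum is the squared $L^2$ distance between $1_A$ and its averages over the cubes.

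Give each cube a probability proportional to $|Q|a_Q$. The mean of $d_Q/a_Q$ is at most $3nM$, and the mean of $b_Q$ tends to $0$. By Markov's inequality, there are cubes $Q_j=x_j+j^{-1}Y$, with $Y=(0,L)^k$ and $jx_j\in\mathbb Z^k$, such that
$$a_{Q_j}\ge\frac1{9nM},\qquad d_{Q_j}\le9nM,\qquad b_{Q_j}\to0 .$$

*Step 3: blow-up.* Let $V_j(x)=j^4v_j(x_j+x/j)$ for $x\in Y$. Its fourth derivatives are bounded in $L^2(Y)$. Together with its derivatives of order at most three, it vanishes on a set of measure at least $L^k/(9nM)\ge2$. By Poincaré's inequality, $V_j$ is bounded in $H^4(Y)$.

A subsequence converges to some $V$, weakly in $H^4$, strongly in $L^2$ and a.e. In particular $|\{V=0\}|\ge2$. Since $b_{Q_j}\to0$, (4.5) gives in the limit
$$V\ge0,\qquad \Delta^2V\le0\ \text{ on }Y\setminus\Sigma,\qquad N\Delta^2V\ge\lambda/2\ \text{ on }Y\cap\Sigma, \tag{4.6}$$
$$N\Delta^2V\le\Lambda\ \text{ on }\{V>0\}. \tag{4.7}$$
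By (4.6) and Stampacchia's lemma, $\{V=0\}\cap\Sigma$ is negligible. By Lemma 4.3, on each component of $Y\setminus\Sigma$, either $V=0$ or $V>0$ a.e.

*Step 4: contradiction.* If $k\ge2$, the set $Y\setminus\Sigma$ is connected. So $V$ is supported in $Y\cap\Sigma$, and $\int_{Y\cap\Sigma}\Delta^2V=0$. This contradicts (4.6).

Let $k=1$. The components of $Y\setminus\Sigma$ have length less than $1$, so $V$ vanishes on at least two of them. Choose two with no other such component between them, and let $(a,b)$ be the interval separating them. Then $V\in H^4_0(a,b)$ and $V>0$ a.e. in $(a,b)$.

This interval consists of $i+1$ intervals of $\Sigma$ and $i$ gaps. Since $\int_a^bV''''=0$, (4.6) forces $i\ge1$. Let $\Phi$ be the $1$-periodic $C^1$ function with $\Phi''=\Lambda$ that vanishes on $\partial\Sigma$. Testing (4.7) with $(x-a)(b-x)$ gives
$$0\le\int_a^b\Lambda(x)(x-a)(b-x)\,dx=-2\int_a^b\Phi=-\frac{\lambda\theta(1-\theta)}6\big[i(1-\theta)^2-(i+1)\theta^2\big].$$
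The right-hand side is negative because $\theta\le1/4$. This proves i).

*Step 5: proof of ii).* By i) and Lemma 4.1, $E\subset(\Theta\setminus\omega)\cap\{f=0\}$, so $|E|=0$. Thus $\xi=p_3=0$, the pair $(y,p)$ solves (2.4), and (C1) holds with $c=-p_2$. Conversely, under (C1), the pair $(y^\circ,p^\circ)$ gives a solution with $\xi=p_3=0$ and $p_2=-c$. □

#### 4.2.3. Proof of Proposition 2.4

Let $(y,u,p)$ solve $(\mathcal{OS})_1$. Set $p_4=p+cy\in S_y$ and $p_3=y-z+\Delta p+c\xi$. The functional $p_3$ is nonnegative on $S_y$, and
$$p_3=\Delta p_4+F,\qquad F=y+(cf-z)+cu+2c\xi .$$
On $\{p_4\le0\}$ we have $p\le0$, hence $u\ge0$ and $F\ge0$.

The functions $\pm y$ and $\pm p_4^-$ belong to $S_y$. So $\langle p_3,y\rangle=0$ and
$$0=\langle p_3,p_4^-\rangle=\|\nabla p_4^-\|^2+(F,p_4^-),$$
which gives $p_4\ge0$.

For $0\le\varphi\in H_0^1(\Omega)$ and $s>0$, we have $\min(\varphi,p_4/s)\in S_y$. Hence
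$$\langle p_3,\varphi\rangle\ge\langle p_3,(\varphi-p_4/s)^+\rangle\ge-\int_{\{0<p_4<s\varphi\}}\nabla p_4\cdot\nabla\varphi+\big(F,(\varphi-p_4/s)^+\big).$$
As $s\to0$, the right-hand side tends to $\int_{\{p_4=0\}}F\varphi\ge0$. Thus $p_3\ge0$.

The converse is known (see [1, Th. 3.2]). The multiplier $p_3$ is a nonnegative measure that does not charge sets of zero capacity and is concentrated on $\{y=0\}$, so it is nonnegative on $S_y$. Also $p=p_2y+p_4\in S_y$. □

### 4.3. Smooth targets

We assume (H). We show that, near a solution with $0<|E|<|\Omega|$, there is a direction in which a suitably modified target cannot move. A covering argument then gives measure zero.

Write $\chi=1_E$. Let $\gamma=N\Delta f$ on $\omega\cap\{f>0\}$ and $\gamma=0$ elsewhere. By Lemma 4.1 and (H), $p=Nf^+$ on $E$, hence $\Delta p=\gamma$ on $E$. A solution of level $n$ therefore satisfies
$$\Delta p=z-y+(\gamma-z)\chi\ \text{ in }\Omega,\qquad z\le\gamma+nf^-\ \text{ on }E. \tag{4.8}$$
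In $\omega$ we also have $\Delta y=p/N-f-f^-\chi$. If $z$ is smooth, a bootstrap on these two equations gives $y,p\in C^1(\omega)$.

#### 4.3.1. Structure of the contact set

Call $z\in C^\infty(\overline\Omega)$ **regular** if $0$ is a regular value of $g=N\Delta f-z$ in $\omega$. Let $\Gamma$ be the set of points of $\omega$ having no neighbourhood on which $\chi$ is a.e. constant. It is relatively closed in $\omega$.

**Lemma 4.4.** *Consider a solution with a regular target. If $\Gamma\ne\emptyset$, there is a ball $D\Subset\omega$ with rational centre and radius, meeting $\Gamma$, for which one of the following holds:*

(a) *$f<0$ on $\overline D$;*

(b) *$E\cap D=\{\pm\partial^\alpha f>0\}\cap D$ for some sign and some $|\alpha|\le1$;*

(c) *$E\cap D=\{\pm g>0\}\cap D$ for some sign, and the supremum of $|\gamma-z|$ over $D\cap\{|g|\le s\}$ tends to $0$ with $s$.*

*If $\Gamma=\emptyset$, then*

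(d) *$E\cap\omega$ is a possibly empty union of components of $\omega$.*

*Proof.* The last assertion is clear, so let $\Gamma\neq\emptyset$. We start with an observation.

$(*)$ Suppose that $\Gamma\subset\{b=0\}$ near $x_0\in\Gamma$, with $b$ smooth and $\nabla b(x_0)\ne0$. Near $x_0$, the function $\chi$ is constant on each side of this hypersurface, and the two constants differ. So, near $x_0$, we have $E=\{\pm b>0\}$ and $\Gamma=\{b=0\}$.

If $\Gamma$ meets $\{f<0\}$, then (a) holds.

Suppose that $\Gamma$ meets $\{f>0\}$. In $\omega\cap\{f>0\}$ we have $N\Delta y=p-Nf$. By (4.8), in this open set,
$$N\Delta^2y=-y-g(1-\chi),\qquad g\ge0\ \text{ on }E .$$
Thus $g\ge0$ on $\Gamma\cap\{f>0\}$. If $g$ were positive at a point of this set, Lemma 4.3 would give $y=0$ near that point, which is impossible. So $\Gamma\cap\{f>0\}\subset\{g=0\}$. Since $\gamma-z=g$ in $\omega\cap\{f>0\}$, observation $(*)$ gives (c).

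From now on $f=0$ on $\Gamma$. If $\nabla f$ does not vanish identically on $\Gamma$, then $(*)$ with $b=f$ gives (b). If $\nabla f=0$ on $\Gamma$ but $\nabla^2f$ does not vanish identically there, we use $b=\partial_if$ for a suitable $i$.

There remains the case $f=\Delta f=0$ on $\Gamma$. Then $f,\gamma,y,p$ all tend to $0$ at each point of $\Gamma$, and (4.8) gives $z\le0$ on $\Gamma$.

Suppose that $z(x_1)<0$ for some $x_1\in\Gamma$. Choose $x$ very close to $x_1$ with $y(x)>0$. On the ball $B(x,\operatorname{dist}(x,\Gamma))$ we have $\chi=0$, and this ball touches $\Gamma$ at a point $x_0$ with $z(x_0)<0$. In particular $\{\chi=0\}$ has lower density at least $1/2$ at $x_0$.

The function $p_4=p+ny$ vanishes at $x_0$, and near $x_0$ it satisfies
$$\Delta p_4=z(x_0)(1-\chi)+o(1).$$
So $\int_{B(x_0,r)}\Delta p_4<0$ for all small $r$. By (M), this contradicts $p_4\ge0$.

Hence $z=g=0$ on $\Gamma$, and $(*)$ applies with $b=g$. For a small ball $D$, we have $\Delta f=0$ on $\overline D\cap\{g=0\}$. Since $|\gamma-z|\le|g|+N|\Delta f|$, (c) follows by compactness. □

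To each solution with a regular target we assign a **type**. It records one valid case of the lemma, together with the ball $D$ in (a)–(c), the sign and $\alpha$ in (b), the sign in (c), and the set $E\cap\omega$ in (d). There are countably many types.

#### 4.3.2. Two estimates

For two solutions $\sigma,\sigma'$ of level $n$, write
$$h=z'-z,\qquad v=y'-y,\qquad q=p'-p,\qquad w=u'-u .$$

**Lemma 4.5.** *Let $\sigma$ have a regular target and satisfy $0<|E|<|\Omega|$. There exist $\psi\in L^2(\Omega)\setminus H_0^1(\Omega)$ and $C$, depending on $\sigma$, such that solutions $\sigma'$ of the same level and type satisfy*
$$|(h,\psi)|\le C\|w\|+o(1)\|h\|_\infty\qquad\text{as }\ \|h\|_\infty+\|w\|\to0 .$$

*Proof.* By (4.8),
$$\Delta q=h(1-\chi)-v+r,\qquad r=(\gamma-z')(\chi'-\chi). \tag{4.9}$$
For bounded $\varphi\in H^2(\Omega)\cap H_0^1(\Omega)$ and $\psi=\varphi(1-\chi)$, it follows that
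$$(h,\psi)=(q,\Delta\varphi)+(v,\varphi)-(r,\varphi). \tag{4.10}$$
By (4.1) and Lemma 4.1,
$$\|v\|+\int_\Omega f^-|\chi'-\chi|\le C\|w\|. \tag{4.11}$$

*Cases (a)–(c).* Take $\varphi\in C_c^\infty(D)$ equal to $1$ near a point of $\Gamma$. An indicator function that belongs to $H^1$ of a ball is constant, so $\psi\notin H^1_0(\Omega)$. Since $q=-Nw$ in $D$, the first two terms on the right of (4.10) are $O(\|w\|)$.

In case (a), (4.11) gives $\|r\|_{L^1(D)}\le C\|w\|$. In case (b), $r=0$ in $D$.

In case (c), we have $g'=g-h$, so $r$ vanishes in $D$ outside $\{|g|\le\|h\|_\infty\}$. The part of this set in $D$ has measure $O(\|h\|_\infty)$, because $z$ is regular. On it, $\gamma-z'=o(1)$ uniformly. Thus $\|r\|_{L^1(D)}=o(1)\|h\|_\infty$.

*Case (d).* Now $\chi'=\chi$ in $\omega$, and $(E\cup E')\setminus\omega\subset\{f\le-\delta\}$. By (4.11),
$$\|\chi'-\chi\|_{L^1}+\|r\|_{L^1}\le C\|w\| .$$
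Let $\varphi\in H_0^1(\Omega)$ solve $-\Delta\varphi=\chi$. It belongs to $C^1(\overline\Omega)$ and is positive in $\Omega$. If $\psi$ were in $H^1_0(\Omega)$, then $\chi$ would be in $H^1_{\rm loc}(\Omega)$, hence constant. This is excluded.

For some $s>1$, the $L^1$ elliptic estimate and (4.9) give
$$\|q\|_{L^s}\le C\|\Delta q\|_{L^1}\le C(\|h\|_\infty+\|w\|).$$
Since $q=0$ on $E\cap E'$,
$$|(q,\Delta\varphi)|=\Big|\int_{E\setminus E'}q\Big|\le C\|w\|^{1-1/s}(\|h\|_\infty+\|w\|).$$
The claim follows from (4.10). □

Solutions of $(\mathcal L)$ need not be determined by their target. We remedy this with a finite rank correction, in the spirit of Smale's reduction [15]. The underlying energy computation is the one used for global optimality in [1, 6].

Let $\kappa=2n^2/N$. Let $P_l$ be the $L^2$-orthogonal projection onto $F_l=\operatorname{span}(e_1,\dots,e_l)$. By Rellich's theorem we can fix $l$, depending on $n$, such that
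$$\kappa\|v-P_lv\|^2\le n\|\nabla v\|^2\qquad\forall v\in H_0^1(\Omega).$$
To a solution of level $n$ we associate
$$\eta=\kappa P_ly,\qquad \zeta=z+\eta .$$

**Lemma 4.6.** *There is $C_n$ such that any two solutions of level $n$ satisfy*
$$\|w\|+\|\eta'-\eta\|_\infty\le C_n\|\zeta'-\zeta\|_{H^{-1}} .$$

*Proof.* By (2.3a), we have $(p_3'-p_3,v)\le0$ and $(\xi'-\xi,q+nv)\le0$. Test the difference of the adjoint equations with $v$ and use $-\Delta v=w+\xi'-\xi$. This gives
$$\|v\|^2-(h,v)\le-N\|w\|^2-2n(\xi'-\xi,v)=-N\|w\|^2-2n\|\nabla v\|^2+2n(w,v).$$
By Young's inequality,
$$\tfrac N2\|w\|^2+2n\|\nabla v\|^2\le(h,v)+\kappa\|v\|^2 .$$
By the choice of $l$,
$$\tfrac N2\|w\|^2+n\|\nabla v\|^2\le(h+\kappa P_lv,v)=(\zeta'-\zeta,v).$$
The lemma follows, since all norms on $F_l$ are equivalent. □

#### 4.3.3. Proof of Theorem 3.1

*Proof of i).* The set of $t$ for which $z_t$ is not regular is a countable union of closed sets. It is negligible by Sard's theorem, applied in the variable $t_1$, and Fubini's theorem.

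Fix a level and a type. Let $\mathcal F$ be the family of solutions of this level and type that have a regular target $z_t$ and satisfy $0<|E|<|\Omega|$. We regard $t$ as part of the solution. It suffices to show that the parameters occurring in $\mathcal F$ form a negligible set.

*Step 1: a forbidden direction.* Let $\sigma\in\mathcal F$. Since $h=(\zeta'-\zeta)-(\eta'-\eta)$, Lemmas 4.5 and 4.6 give, for $\sigma'\in\mathcal F$,
$$|(\zeta'-\zeta,\psi)|\le C_\sigma\|\zeta'-\zeta\|_{H^{-1}}+o(1)\|\zeta'-\zeta\|_\infty \tag{4.12}$$
as $\|h\|_\infty+\|w\|\to0$.

There is a finite rational combination $e$ of the $e_j$ such that
$$|(e,\psi)|>C_\sigma\|e\|_{H^{-1}}. \tag{4.13}$$
Otherwise, by density, $\psi$ would define a continuous linear form on $H^{-1}(\Omega)$ and would belong to $H^1_0(\Omega)$.

We claim that there is a rational $\varepsilon>0$ such that every $\sigma'\in\mathcal F$ with $\|h\|_\infty+\|w\|\le\varepsilon$ satisfies
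$$\|\zeta'-\zeta-\tau e\|_\infty\ge\varepsilon|\tau|\qquad\forall\tau\in\mathbb R. \tag{4.14}$$
If not, there are $\sigma_j\in\mathcal F$ and $\tau_j\ne0$ such that $\|z_j-z\|_\infty+\|u_j-u\|\to0$ and $(\zeta_j-\zeta)/\tau_j\to e$ uniformly. Dividing (4.12) by $|\tau_j|$ then contradicts (4.13).

*Step 2: covering.* This step follows the classical argument on contingents [14, Ch. IX]. There are countably many pairs $(e,\varepsilon)$, and $C(\overline\Omega)\times L^2(\omega)$ is separable. So we can split $\mathcal F$ into countably many parts, on each of which $(e,\varepsilon)$ is fixed and any two elements satisfy $\|h\|_\infty+\|w\|\le\varepsilon$.

Fix a part. The controls in it are bounded, and so are the functions $\eta$. Hence the closure $\mathcal C$ of its pairs $(t,\eta)$ is compact in $T\times F_l$. Put $\zeta=z_t+\eta$ on $\mathcal C$. By continuity and Lemma 4.6, any two points of $\mathcal C$ satisfy (4.14) and
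$$\|\eta'-\eta\|_\infty\le C\|\zeta'-\zeta\|_\infty. \tag{4.15}$$

Choose $m\ge l$ with $e\in F_m$, and fix the coordinates $t_j$ for $j>m$. The corresponding values of $\zeta$ form a compact subset of a translate of $F_m$. By (4.14), this subset meets each line parallel to $e$ at most once. So its $m$-dimensional Lebesgue measure is zero.

By (4.15), $z_t=\zeta-\eta$ is a Lipschitz function of $\zeta$ on this subset, and therefore so is $(t_1,\dots,t_m)$. Lipschitz maps between $m$-dimensional spaces preserve null sets. Hence every such slice of the compact projection of $\mathcal C$ on $T$ is negligible, and Fubini's theorem proves i).

*Proof of ii).* The set $\mathcal N$ is the union over $n$ of the sets of targets admitting a solution of level $n$ with
$$\|\Delta p\|\le n,\qquad |E|\ge1/n,\qquad \|y\|+|\Omega\setminus\Theta|\ge1/n .$$
By Lemma 4.2 these sets are closed in $L^2(\Omega)$, so their intersections with $X$ are closed in $X$.

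Apply i) with all the $e_j$ multiplied by a small constant. It shows that every smooth $z_0$ is a $C^\infty(\overline\Omega)$ limit of targets outside $\mathcal N$. Since smooth functions are dense in $X$, each of these closed sets has empty interior.

*Proof of iii).* If $z\notin\mathcal N$, every solution has $|E|=0$ or $|E|=|\Omega|$. As in Step 5 of Section 4.2.2, a solution of the first kind exists exactly under (C1), and it has $(y,p)=(y^\circ,p^\circ)$.

For a solution of the second kind, $\Theta=\Omega$ and $y=0$. Lemma 4.1 gives $p=Nf^+$, $\xi=f^-$, and $f\le0$ outside $\omega$. The inequality $p_3\ge0$ then gives (C2) with $c=-p_2$.

Conversely, under (C2), a solution is given by
$$y=0,\quad u=-f^+,\quad \xi=f^-,\quad p=p_4=Nf^+,\quad p_2=-c,\quad p_3=N\Delta f^++cf^--z .\qquad\square$$

## 5. Conclusion

For the model problem with full observation and control on the whole domain, the expectation of Bergounioux and Mignot is correct. For generic $L^2$ targets, square integrable multipliers exist only when the obstacle can be removed. For smooth loads and generic smooth targets, the only further possibility is full contact. The same holds for localized controls under the assumptions of Theorems 2.1 ii) and 3.1.

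For multipliers that are measures, Theorem 2.3 and Proposition 2.4 give a negative and a positive result, but not a complete criterion. We have not treated partial observation.
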